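# Pareto Optimal, but for Whom? The Price of Naming a Preference in Pure Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit with $L$ objectives ordered by a cone, a policy is Pareto optimal exactly when it is best for some linear preference. We ask how many more samples a learner needs if it must also name that preference. For Gaussian rewards, we prove that the optimal asymptotic sample complexity grows by a worst-case factor of exactly $L$, for every ordering cone and every covariance matrix. The upper bound extends to independent objectives from one-parameter exponential families. Over all exponential families the factor is unbounded, already with two arms and two objectives. We then allow a list of $s$ preferences, one of which must be right. For Gaussian rewards, an overhead $\rho$ requires and is achieved by $s=(\rho/(\rho-1))^{\Theta(L)}$, up to polynomial factors, whatever the number of arms. In particular, the overhead is $\Theta(1+L/\log s)$ for all $s\ge L^2$.

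## 1 Introduction

An adaptive trial with several outcomes rarely ends with a treatment that is best on all of them. Preference-based Pure Exploration (PrePEx) models such a trial as a bandit with $K$ arms and $L$-dimensional rewards, partially ordered by a cone (Shukla and Basu, 2024; Das et al., 2025). The learner samples until it can report, with confidence $1-\delta$, policies that no other policy dominates.

**Naming a Preference: Motivation.** A clinician who is told that a treatment is Pareto optimal will ask which weighting of the outcomes makes it the best choice. By linear programming duality such a weighting exists, and it is easy to compute from the true means. Duality also suggests that PrePEx could be solved by projecting all rewards on one preference and comparing arms in pairs. The optimisation problem behind the FraPPE algorithm of Das et al. (2025) is built from such comparisons.

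With noisy means, the two tasks separate. Place one arm slightly above the centre of a large simplex formed by $L$ other arms. Only nearly uniform mixtures of these neighbours threaten it, so their estimation errors average out. A declared preference, however, must survive the error of each neighbour individually.

**Naming a Preference: Related Works.** Pareto set identification compares arms with single arms and reports no preference (Auer et al., 2016; Ararat and Tekin, 2023; Crepon et al., 2024). Shukla and Basu (2024) and Das et al. (2025) pass to mixed policies, but their preference vector stays inside the optimisation problem. Chen et al. (2025) find the best arm for each objective, so their preferences are fixed in advance.

Two comparisons between tasks are closest to ours. Kone et al. (2025) study constrained Pareto set identification with and without a reason for each rejected arm. Xue et al. (2026) compare characteristic times across preference relations and feedback models. Degenne and Koolen (2019) and Poiani et al. (2025) express the complexity of a task with many correct answers as an optimisation problem. We know of no earlier bound on the cost of reporting a supporting preference.

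| Rewards | Preferences named | Worst-case overhead |
|---|---|---|
| Gaussian, any covariance and cone | $1$ | exactly $L$ |
| Independent one-parameter families, any cone | $1$ | at most $L$ |
| All exponential families, $K=L=2$ | $1$ | unbounded |
| Gaussian, any covariance and cone | $s\ge L^2$ | $\Theta(1+L/\log s)$ |

*Table 1: The cost of naming preferences when one Pareto optimal policy is sought.*

**Contributions.** We answer the following question: *how much harder is it to say for which preference a policy is optimal than to say that it is optimal for some preference?*

(1) **One Preference:** An allocation that certifies optimality, multiplied by $L$, certifies a particular preference. No smaller factor works (Theorem 1).

(2) **Limits of Scalarisation:** This bound needs a condition on the reward family. It fails for families supported on four points of the plane (Theorem 2).

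(3) **Lists of Preferences:** We determine the list size needed for a given overhead, up to a factor three in the exponent and polynomial factors (Theorem 3).

In brief, *polynomially many preferences can save a factor of order $\log L$ in the worst case, and a constant overhead needs exponentially many.*

## 2 Problem Formulation: PrePEx with Named Preferences

**Notations.** We write $[n]=\{1,\dots,n\}$, $\Delta_K$ for the simplex, and $\|\cdot\|$ for the Euclidean norm. Throughout, $K,L\ge2$.

**Problem Formulation.** Rewards come from a known minimal, regular natural exponential family on $\mathbb R^L$. Its set of means $\mathcal M$ is open and convex. We write $d(\mu,\lambda)$ for the KL divergence between the members with means $\mu$ and $\lambda$. An instance is a matrix $M=(\mu_1,\dots,\mu_K)\in\mathcal M^K$. In the *Gaussian* case, all arms share a known covariance $\Sigma\succ0$.

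**Definition 1 (Preferences).** An ordering cone $\mathcal C$ is a closed convex cone with non-empty interior that contains no line. A *preference* is a non-zero element of its dual cone $\mathcal C^+$, taken up to scale. After fixing $c\in\operatorname{int}\mathcal C$, we identify preferences with the compact convex set $\mathcal Z=\{z\in\mathcal C^+:z^\top c=1\}$ of dimension $L-1$.

**Definition 2 (Optimal Arms).** A preference $z$ *supports* arm $i$ if $z^\top\mu_i\ge z^\top\mu_j$ for all $j$. An arm is *optimal* if some preference supports it.

By the minimax theorem, arm $i$ is optimal if and only if no $\pi\in\Delta_K$ has $M\pi-\mu_i\in\operatorname{int}\mathcal C$. This is (weak) Pareto optimality among all policies. Every arm in the support of a Pareto optimal policy is optimal for the same preferences, so it suffices to return arms.

**Definition 3 (Tasks).** Task ONE asks for an optimal arm. Task ALL asks for the set of optimal arms. In the *$s$-named* version of either task, each returned arm comes with a list of $s$ preferences, at least one of which must support it. An algorithm with stopping time $\tau_\delta$ is $(1-\delta)$-correct if, on every instance, it stops with a wrong answer with probability at most $\delta$.

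**Lower Bound.** The Alt-set $\Lambda(a)$ of an answer $a$ consists of the instances at which $a$ is wrong.

**Definition 4 (Certificates).** A vector $N\in\mathbb R_+^K$ *certifies* $a$ at $M$ if
$$\sum_{k}N_k\,d(\mu_k,\lambda_k)\ge1\qquad\text{for all }(\lambda_1,\dots,\lambda_K)\in\Lambda(a).$$
We call the left-hand side the *cost* of $(\lambda_k)_k$. The *characteristic time* of a task is the infimum of $\|N\|_1$ over all answers and their certificates. We denote it by $T(M)$ for the plain task and by $T_s(M)$ for the $s$-named task.

**Proposition 1 (Lower Bound).** For every family of $(1-\delta)$-correct algorithms, $\liminf_{\delta\to0}\mathbb E_M[\tau_\delta]/\log(1/\delta)$ is at least the characteristic time of the task.

Section 5 gives a matching algorithm. Thus, for a fixed task, family and cone, the *price of naming*
$$\varrho_s\triangleq\sup\{T_s(M)/T(M):K\ge2,\ T(M)<\infty\}$$
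is the worst-case ratio between the two optimal sample complexities. Clearly $\varrho_1\ge\varrho_2\ge\dots\ge1$.

## 3 Structure of a Single Preference

### 3.1 The Price Is the Number of Objectives

**Assumption 1 (Subadditivity).** If $\lambda$ is a convex combination of $\lambda^1,\dots,\lambda^n\in\mathcal M$, then $d(\mu,\lambda)\le\sum_h d(\mu,\lambda^h)$ for all $\mu\in\mathcal M$.

This holds whenever $d(\mu,\cdot)$ is quasi-convex, hence for Gaussian, categorical and all one-parameter families. It passes to products of families, since divergences add. It therefore covers any combination of independent Bernoulli, Poisson, exponential and Gaussian objectives.

**Lemma 1 (From Optimality to a Preference).** Under Assumption 1, if $N$ certifies that arm $i$ is optimal, then $LN$ certifies that $z$ supports $i$ for some $z\in\mathcal Z$.

The factor $L$ is the Helly number of $\mathcal Z$. Any $L$ perturbations of cost below $1/L$ can be merged into one of cost below $1$, and this forces some preference to survive all $L$ of them.

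**Theorem 1 (Price of One Preference).**

(a) Under Assumption 1, $T(M)\le T_1(M)\le L\,T(M)$ for both tasks and every instance.

(b) For Gaussian rewards with any covariance and any ordering cone, $\varrho_1=L$ for ONE. The same holds for ALL when $L\ge3$.

Consequently, any method that certifies optimality by best arm identification under one scalarisation loses a factor $L$ in the worst case. This holds however the scalarisation is chosen from the data.

### 3.2 General Exponential Families

**Theorem 2 (Unbounded Price).** Let $\mathcal C=\mathbb R_+^2$. For every $B>0$, there is a natural exponential family on $\{(-1,-1),(1,0),(0,1),(0,0)\}$ and a two-armed instance for which task ONE has $T(M)<\infty$ and $T_1(M)\ge B\,T(M)$.

In this example, the inferior arm can plausibly be excellent in either objective, but cannot plausibly be good in both. Each preference is defeated by one of the first two possibilities. The proofs for this section are in Appendix A.

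## 4 Structure of Lists of Preferences

Let $s^\star(\rho)$ be the least $s$ with $\varrho_s\le\rho$.

**Theorem 3 (Samples versus Preferences).** There is an absolute constant $A$ with the following property. For Gaussian rewards with any covariance, any ordering cone, and $1<\rho\le L/2$, task ONE satisfies
$$\frac1{300}\Big(\frac{\rho-1}{L-1}\Big)^2\Big(\frac{\rho}{\rho-1}\Big)^{L-1}\ \le\ s^\star(\rho)\ \le\ A\,L\,\Big(\frac{\rho}{\rho-1}\Big)^{3L+2}.$$
The upper bound also holds for ALL.

Neither bound involves $K$, the cone, or the geometry of the instance. A direct volume argument gives only the exponent $O(L/\sqrt\rho)$ for large $\rho$. To reach $O(L/\rho)$, we superpose about $\rho/2$ independent perturbations, apply the volume argument once, and take a root. We then pass to a finite list by duality and an $\varepsilon$-net, following the scheme of Alon and Kleitman (1992).

**Corollary 1.** For Gaussian rewards and task ONE, $\varrho_s=\Omega(1+L/\log(2s))$ for all $s\ge1$, and $\varrho_s=\Theta(1+L/\log s)$ for all $s\ge L^2$. The implied constants are absolute.

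The proofs are in Appendix B.

## 5 Algorithm Design: Plan and Verify

The following procedure attains the characteristic time of each task. Verifying a guessed answer with fresh samples is a known design (Karnin, 2016). Degenne and Serré (2026) use related tests on boxes of empirical means.

**Algorithm 1.** For $r=1,2,\dots$, set $x_r=\log(1/\delta)+r$ and $\eta_r=x_r^{-1/8}$.

1. **Pilot:** Pull each arm $\lceil\sqrt{x_r}\rceil$ times. Let $B_k$ be the closed ball of radius $\eta_r$ around a rational point within $\eta_r/4$ of the pilot mean of arm $k$. If some $B_k\not\subset\mathcal M$, go to the next round.
2. **Plan:** Let $V$ be the infimum of $\|N\|_1$ over pairs $(a,N)$ such that $\sum_kN_k\min_{x\in B_k}d(x,\lambda_k)\ge1$ on $\Lambda(a)$. If $V>x_r$, go to the next round. Otherwise choose such a pair with $\|N\|_1\le V+\eta_r$.
3. **Verify:** Draw $\lceil x_rN_k+\sqrt{x_r}\rceil$ fresh samples from each arm $k$. If every fresh mean lies in its ball, stop and return $a$.

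**Proposition 2 (Sample Complexity).** Algorithm 1 is $(1-\delta)$-correct, and $\limsup_{\delta\to0}\mathbb E_M[\tau_\delta]/\log(1/\delta)$ is at most the characteristic time of the task.

Appendix C proves Propositions 1 and 2.

**Computational Complexity.** The Alt-set of the answer $(i,z)$ is a union of $K-1$ half-spaces. For Gaussian rewards and task ONE, projecting on each of them gives
$$T_1(M)^{-1}=\max_{i}\ \max_{z\in\mathcal Z}\ \max_{\omega\in\Delta_K}\ \min_{j\ne i}\ \frac{\big(z^\top(\mu_i-\mu_j)\big)_+^2}{2\,z^\top\Sigma z\,(1/\omega_i+1/\omega_j)}.$$
With $\sigma_k=\sqrt{2/N_k}$, the value $T_1(M)$ is the minimum over $i$ of the convex programs
$$\inf\Big\{\sum_k\frac2{\sigma_k^2}\ :\ \sigma>0,\ z\in\mathcal C^+,\ z^\top\Sigma z\le1,\ \sqrt{\sigma_i^2+\sigma_j^2}\le z^\top(\mu_i-\mu_j)\ \ \forall j\ne i\Big\}.$$
By Theorem 1, these $K$ programs in $K+L$ variables also determine $T(M)$ within a factor $L$.

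**Remark 1 (Connection to FraPPE).** The Gaussian formula of Das et al. (2025) contains the same pairwise ratio, without the positive part, but minimises it over $z$. That minimum vanishes for two incomparable arms, because $z^\top(\mu_i-\mu_j)$ then changes sign on $\mathcal Z$. Maximising over a common $z$ gives the complexity of the named task. Our proofs do not use their formula.

## 6 Discussions and Future Works

Asserting that a supporting preference exists can be $L$ times cheaper than exhibiting one, and lists close this gap only logarithmically. Our results concern the limit $\delta\to0$, and we do not claim that the lists can be computed efficiently.

Two gaps remain. First, the coefficient of $L\log\frac\rho{\rho-1}$ in $\log s^\star(\rho)$ is located only between $1$ and $3$. Second, the factor $L$ in the upper bound comes from the $\varepsilon$-net step. Removing it would make Corollary 1 tight for every $s$.

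# Appendix

**Gaussian Normalisation.** Applying $\Sigma^{-1/2}$ to the rewards and the cone reduces every Gaussian statement to $\Sigma=I$, where $d(\mu,\lambda)=\|\mu-\lambda\|^2/2$. We then take $c$ to be a unit vector in $\operatorname{int}\mathcal C\cap\operatorname{int}\mathcal C^+$. This intersection is non-empty: otherwise, separating the two cones would give a non-zero $y\in\mathcal C^+$ with $y^\top y\le0$.

An arm with an identical twin cannot be certified optimal. Indeed, adding an arbitrarily small positive multiple of $c$ to the twin makes the arm non-optimal.

## A Proofs for a Single Preference

### A.1 Lemma 1 and Theorem 1(a)

Call a triple $(j,x,y)$, with $j\ne i$ and $x,y\in\mathcal M$, *cheap* if
$$N_i\,d(\mu_i,x)+N_j\,d(\mu_j,y)<1/L.$$
Associate with it the compact convex set $\{z\in\mathcal Z:z^\top(x-y)\ge0\}$.

Suppose that the sets of $L$ cheap triples $(j_h,x^h,y^h)$ have no common point. By the minimax theorem, there is $\pi\in\Delta_L$ with
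$$z^\top\sum_h\pi_h(x^h-y^h)<0\qquad\text{for all }z\in\mathcal Z.$$
Put $\lambda_i=\sum_h\pi_hx^h$. For $j\ne i$, put $\bar\pi_j=\sum_{h:j_h=j}\pi_h$. Set $\lambda_j=\sum_{h:j_h=j}\pi_hy^h/\bar\pi_j$ if $\bar\pi_j>0$, and $\lambda_j=\mu_j$ otherwise.

Then $z^\top\lambda_i<\sum_{j\ne i}\bar\pi_jz^\top\lambda_j$ for every preference $z$, so arm $i$ is not optimal in this instance. By Assumption 1, its cost is less than $L\cdot(1/L)=1$. This contradicts the hypothesis on $N$.

Helly's theorem now gives one $z$ lying in the sets of all cheap triples. If $z$ fails to support $i$ in an instance $(\lambda_k)_k$, then $z^\top(\lambda_i-\lambda_j)<0$ for some $j$. The triple $(j,\lambda_i,\lambda_j)$ is not cheap, so the instance has cost at least $1/L$. This proves Lemma 1.

Theorem 1(a) follows directly for ONE. For ALL, a certificate $N$ of the returned set certifies that each of its members is optimal. The single vector $LN$ therefore certifies the set together with one preference per member. ∎

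### A.2 Theorem 1(b)

**The instance.** Let $v_1,\dots,v_L$ be unit vectors forming a regular simplex in $c^\perp$, so that $\sum_lv_l=0$. Fix $\gamma\in(0,1)$ and $m\ge2$. For $b\in[m]$, let $(v_{l,b})_l$ be a rotated copy of this simplex in $c^\perp$, with $\|v_{l,b}-v_l\|\le\eta$.

For ONE, take $\eta=0$. For ALL, take $\eta>0$ small and all $mL$ vectors distinct, which is possible when $L\ge3$. The means are
$$\mu_0=c,\qquad\mu_{l,b}=-R\,v_{l,b},$$
where $R$ is large and chosen last.

**The plain task.** Take $N_0=8/\gamma^2$ and $N_{l,b}=2/(L(1-\gamma)^2)$. Consider an instance of cost below $1$. Let
$$x_0=\|\lambda_0-\mu_0\|,\qquad x_l=\max_b\|\lambda_{l,b}-\mu_{l,b}\|,\qquad\bar x=\frac1L\sum_{l=1}^Lx_l.$$
Then $x_0<\gamma/2$ and $\sum_{l\ge1}x_l^2<L(1-\gamma)^2$. Hence $\bar x<1-\gamma$.

There is a unique $w\in c^\perp$ with $w^\top v_l=x_l-\bar x$ for all $l$, and its norm is bounded in terms of $L$. For large $R$, the vector $z=c+w/R$ is a preference, and
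$$z^\top(\lambda_0-\lambda_{l,b})\ \ge\ 1+x_l-\bar x-\eta\|w\|-\|z\|(x_0+x_l).$$
As $\eta\to0$ and $R\to\infty$, the right-hand side tends uniformly to $1-\bar x-x_0>\gamma/2$. So $N$ certifies that arm $0$ is optimal.

For ALL, fix $\kappa>0$ small enough that every $c-\kappa v_{l,b}$ is a preference. This preference supports arm $(l,b)$ with a margin that tends to infinity with $R$. In an instance of cost below $1$, no arm moves by more than $\sqrt L$. So the same $N$ certifies that all arms are optimal. For both tasks,
$$T(M)\le\frac8{\gamma^2}+\frac{2m}{(1-\gamma)^2}.$$

**The named task.** Every certifiable answer contains arm $0$. For ONE, this is because all other arms have twins. Suppose that $N'$ certifies the preference $z=c+w/R$, with $w\in c^\perp$, for arm $0$. Put
$$y_{l,b}=z^\top(\mu_0-\mu_{l,b})=1+w^\top v_{l,b}.$$
Adding $xc$ to arm $(l,b)$ defeats $z$ whenever $x>y_{l,b}$. Therefore $y_{l,b}>0$ and $N'_{l,b}\ge2/y_{l,b}^2$. Since $\sum_ly_{l,b}=L$, Jensen's inequality gives $\sum_lN'_{l,b}\ge2L$ for every $b$.

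Thus $T_1(M)\ge2mL$. Letting $m\to\infty$ and then $\gamma\to0$ gives $\varrho_1\ge L$. ∎

### A.3 Theorem 2

Number the four points $0,1,2,3$ in the order given. For $\eta\in(0,1)$ and $\varepsilon=\eta^3$, consider the family
$$p\ \propto\ \big(\varepsilon e^{-\theta_1-\theta_2},\ e^{\theta_1},\ e^{\theta_2},\ 1\big),\qquad\theta\in\mathbb R^2.$$
Every member has mean $(p_1-p_0,\ p_2-p_0)$ and satisfies $p_0p_1p_2=\varepsilon p_3^3\le\eta^3$. Give arm 1 the law proportional to $(\varepsilon,1,1,1)$, and arm 2 the law proportional to $(1,\sqrt\varepsilon,\sqrt\varepsilon,1)$. Both coordinates of $\mu_1$ lie in $(0,1/3)$ and both coordinates of $\mu_2$ are negative. So only arm 1 is optimal.

**The plain task.** Let $p,q$ be the laws of arms 1 and 2 in an instance where arm 1 is not optimal. The mean of $q$ then exceeds that of $p$ in both coordinates.

If $p_1,p_2>2\eta$, then $p_0<\eta/4$, and both coordinates of the mean of $p$ exceed $\eta$. It follows that $q_1,q_2>\eta$, and so $q_0<\eta$. In all cases, one of $p_1,p_2,q_0$ is at most $2\eta$. The corresponding true probability is at least $1/4$. Hence one of the two divergences is at least $\frac14\log\frac1{2\eta}-\log4$, and $T(M)\to0$ as $\eta\to0$.

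**The named task.** By symmetry, assume $z_1\ge z_2$. Replace the law of arm 2 by $q\propto(1,10,\varepsilon/10,1)$. Its mean $\lambda$ has the larger first coordinate, and its coordinates sum to $(8+\varepsilon/10)/(12+\varepsilon/10)>2/3$. Hence
$$z^\top\lambda>(z_1+z_2)/3>z^\top\mu_1.$$
Bounding the divergence by the cross-entropy gives
$$d(\mu_2,\lambda)\le\log13+\tfrac12\sqrt\varepsilon\log(10/\varepsilon)<4.$$
So $T_1(M)\ge1/4$ for every $\eta$. ∎

## B Proofs for Lists

### B.1 Upper Bound in Theorem 3

Let $N$ certify that arm $i$ is optimal. After an arbitrarily small increase, all $N_k$ are positive. We show that $\rho N$ certifies a list of the stated size for $i$. As in A.1, this covers both tasks.

Put $\sigma_k=\sqrt{2/N_k}$. For $\varepsilon\in\mathbb R_+^K$, define the compact convex set
$$Z(\varepsilon)=\big\{z\in\mathcal C^+:\ \|z\|\le1,\ \ z^\top(\mu_i-\mu_j)\ge\sigma_i\varepsilon_i+\sigma_j\varepsilon_j\ \ \forall j\ne i\big\}.$$
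An instance with $\|\lambda_k-\mu_k\|=\sigma_k\varepsilon_k$ has cost $\|\varepsilon\|^2$, and every non-zero $z\in Z(\varepsilon)$ supports $i$ in it. It therefore suffices to find a list of non-zero vectors that meets every $Z(\varepsilon)$ with $\|\varepsilon\|^2\le1/\rho$.

**Lemma 2.** If $\|\varepsilon\|\le1$, then $Z(\varepsilon)\ne\emptyset$.

*Proof.* Otherwise, the minimax theorem gives a distribution $\pi$ on the arms $j\ne i$ such that
$$\max_{z\in\mathcal C^+,\,\|z\|\le1}z^\top v<b,\qquad v=\sum_j\pi_j(\mu_i-\mu_j),\quad b=\sum_j\pi_j(\sigma_i\varepsilon_i+\sigma_j\varepsilon_j).$$
Let $v_+$ be the projection of $v$ on $\mathcal C^+$. The maximum equals $\|v_+\|$, and $z^\top(v-v_+)\le0$ on $\mathcal C^+$. Choose $\gamma>0$ so small that $u=(v_++\gamma c)/b$ has norm below $1$.

Set $\lambda_i=\mu_i-\sigma_i\varepsilon_iu$, and $\lambda_j=\mu_j+\sigma_j\varepsilon_ju$ for $j\ne i$. This instance has cost $\|\varepsilon\|^2\|u\|^2<1$. For every $z\in\mathcal Z$,
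$$\sum_j\pi_jz^\top(\lambda_i-\lambda_j)=z^\top(v-bu)\le-\gamma.$$
So arm $i$ is not optimal in it, a contradiction. ∎

**Lemma 3 (Superposition).** Let $a\in(0,1)$, and let $\varepsilon\in\mathbb R_+^K$ be a finitely supported random vector with $\|\varepsilon\|^2\le a$. Then some $z\in Z(0)$ satisfies
$$p(z)\triangleq\mathbb P(z\in Z(\varepsilon))\ge(1-a)^{2.6L}.$$

*Proof.* Put $n=\max\{1,\lfloor1/(2a)\rfloor\}$ and $u=\sqrt{na}<1$. Let $\bar\varepsilon$ be the coordinatewise maximum of $n$ independent copies $\varepsilon^1,\dots,\varepsilon^n$. Then $\|\bar\varepsilon\|\le u$, so Lemma 2 provides $z'\in Z(\bar\varepsilon/u)$. By convexity,
$$uz'+(1-u)Z(0)\ \subset\ Z(\bar\varepsilon)\ \subset\ \bigcap_{h=1}^nZ(\varepsilon^h).$$
The set on the left occupies at least a fraction $(1-u)^L$ of $Z(0)$, with volume taken in the affine hull of $Z(0)$. This shrinking step is the one used by Blum and Kalai (1999). For $z$ uniform in $Z(0)$, Fubini's theorem gives $\mathbb E[p(z)^n]\ge(1-u)^L$. So some $z$ has $p(z)\ge(1-u)^{L/n}$.

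It remains to check that $-\frac1n\log(1-u)\le-2.6\log(1-a)$.

- If $a\le1/4$, then $u^2\in[1/3,1/2]$. The function $-\log(1-u)/u^2$ is convex in $u$, by its power series, and is below $2.6$ at both endpoints. So the left-hand side is at most $2.6a$.
- If $a>1/4$, then $n=1$ and $u>1/2$. Monotonicity of the ratios to $u$ gives $\log(1+u)\le0.82u$ and $-\log(1-u^2)\ge0.57u$. The claim follows from $-\log(1-u)=-\log(1-u^2)+\log(1+u)$. ∎

**Step 1: Removing the number of arms.** Put
$$a=1/\rho,\qquad\eta=(1-a)/18,\qquad a'=1-(1-a)^{9/8}.$$
Bernoulli's inequality gives $a'\le9a/8$ and $a'-a\ge a(1-a)/8$. Hence $a/a'\le1-2\eta\le(1-\eta)^2$.

Let $z_0$ be the preference from Lemma 1, scaled to unit norm. Moving arm $j$ alone along $z_0$ shows that $z_0^\top(\mu_i-\mu_j)\ge\sigma_j/\sqrt L$ for all $j\ne i$.

Given $\varepsilon$ with $\|\varepsilon\|^2\le a$, set to zero each coordinate $j\ne i$ with $\varepsilon_j\le\eta/\sqrt L$. Divide the result by $1-\eta$ and call it $\varepsilon'$. Then $\|\varepsilon'\|^2\le a'$, and $\varepsilon'$ has at most $t=\lceil aL/\eta^2\rceil$ non-zero coordinates besides $i$. Checking each constraint shows that
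$$z\in Z(\varepsilon')\quad\Longrightarrow\quad(1-\eta)z+\eta z_0\in Z(\varepsilon)\setminus\{0\}.$$
It thus suffices to pierce the family $\mathcal F$ of all these sets $Z(\varepsilon')$.

**Step 2: Piercing.** Each member of $\mathcal F$ is the intersection of at most $t$ half-spaces with one set from a nested family indexed by $\varepsilon'_i$. So $\mathcal F$ has VC dimension $O(Lt\log(2t))$.

Take a finite subfamily of $\mathcal F$. The points of $Z(0)$ have finitely many membership patterns in it. Lemma 3 at level $a'$ and the minimax theorem therefore give a finitely supported distribution on $Z(0)$ under which each member has mass at least $p=(1-a)^{2.925L}$. By the $\varepsilon$-net theorem, the subfamily is pierced by
$$s=O\big(Lt\log(2t)\,p^{-1}\log(2/p)\big)$$
points. All sets are closed and $Z(0)^s$ is compact, so $s$ points pierce the whole of $\mathcal F$.

Finally, write $H=-L\log(1-a)\ge aL\ge2$. Then $t=O(H(1-a)^{-2})$ and $\log(2t)=O(H)$. Therefore
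$$s=O\big(L(1-a)^{-2}H^3e^{2.925H}\big)=O\big(L(1-a)^{-3L-2}\big).\qquad∎$$

### B.2 Lower Bound in Theorem 3

The distribution used in the next lemma is the optimal input of the additive exponential noise channel (Verdú, 1996).

**Lemma 4 (Covering).** Let $1<\rho\le n$, and let $w\in\mathbb R_+^n$ satisfy $\sum_lw_l\le\rho n$. Let $q^1,\dots,q^s\in\mathbb R_+^n$ each have coordinate sum at most $n$. Suppose that every $p\in\mathbb R_+^n$ with $w^\top p<n$ satisfies $p\le q^h$ coordinatewise for some $h$. Then
$$s\ge\frac1{300}\Big(\frac{\rho-1}n\Big)^2\Big(\frac\rho{\rho-1}\Big)^n.$$

*Proof.* Put $a=1/\rho$ and $\beta=1/(1-a)$. Let $p_1,\dots,p_n$ be independent, each equal to $0$ with probability $1-a$ and standard exponential otherwise. Put $S=\sum_lp_l$. Direct integration gives
$$\mathbb E\big[e^{\beta p_l}\mathbf 1\{p_l\le x\}\big]=(1-a)e^{a\beta x}\qquad(x\ge0).$$
Hence $\mathbb E[e^{\beta(S-an)}\mathbf 1\{p\le q^h\}]\le(1-a)^n$ for every $h$.

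By exchangeability, $\mathbb E[w^\top p\mid S]\le\rho S$. Markov's inequality gives $\mathbb P(w^\top p<n\mid S)\ge(an-S)_+/(an)$. Summing over $h$, we obtain
$$s(1-a)^n\ \ge\ \frac1{an}\,\mathbb E\big[(an-S)_+\,e^{-\beta(an-S)}\big].\tag{1}$$

We now bound the density of $S$ on $I=[an-(1-a),\,an]$. The number of non-zero coordinates is binomial, with mode $k=\lfloor(n+1)a\rfloor\in[1,2an]$. By Chebyshev's inequality, at most $5\sqrt{an}$ integers carry three quarters of its mass. So the mode has probability at least $3/(20\sqrt{an})$.

Given this count, $S$ has the Gamma$(k,1)$ density, which decreases on $[k-1,k+1]\supset I$. Since $k!\le ek^{k+1/2}e^{-k}$, its value at $k+1$ is at least $e^{-2}/\sqrt k$. Thus $S$ has density at least $1/(70an)$ on $I$.

The right-hand side of (1) is therefore at least
$$\frac1{70(an)^2}\int_0^{1-a}xe^{-\beta x}\,dx=\frac{1-2/e}{70}\Big(\frac{1-a}{an}\Big)^2\ge\frac1{300}\Big(\frac{\rho-1}n\Big)^2.\qquad∎$$

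**The instance.** Put $n=L-1$, so that $\rho<n$. Identify $c^\perp$ with $\mathbb R^n$ through an orthonormal basis $u_1,\dots,u_n$. Fix $\gamma\in(0,1/3)$. Choose a finite set $\mathcal V$ of unit vectors in $c^\perp$ such that $\max_{v\in\mathcal V}v^\top y\le1$ implies $\|y\|\le1+\gamma$. The instance consists of:

- arm $0$, with mean $0$;
- $m\ge2$ *coordinate arms* with mean $-Ru_l$, for each $l\in[n]$;
- two *boundary arms* with mean $-\frac4\gamma(c-Rv)$, for each $v\in\mathcal V$.

Under $z=c+y/R$ with $y\in c^\perp$, arm $0$ leads a coordinate arm by $y_l$ and a boundary arm by $\frac4\gamma(1-v^\top y)$. Every other arm has a twin, so only arm $0$ can be certified.

**The plain task.** Give weight $2n/\gamma^2$ to arm $0$, weight $2/(1-3\gamma)^2$ to each coordinate arm, and weight $2$ to each boundary arm. Consider an instance of cost below $1$. Arm $0$ moves by less than $\gamma/\sqrt n$, and each boundary arm by less than $1$. If $x_l$ is the largest displacement among the coordinate arms of type $l$, then $\|x\|<1-3\gamma$.

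Take $y_l=x_l+2\gamma/\sqrt n$, so that $\|y\|\le1-\gamma$. For $R$ large, $z=c+y/R$ is a preference with norm as close to $1$ as we wish. In the perturbed instance, arm $0$ leads the coordinate arms by at least $y_l-\|z\|(x_l+\gamma/\sqrt n)>0$. It leads the boundary arms by at least $4-2\|z\|>0$. Hence
$$T(M)\le\frac{2mn}{(1-3\gamma)^2}+\frac{2n}{\gamma^2}+4|\mathcal V|.$$

**The named task.** Suppose that $\varrho_s\le\rho$. Then some $N$ with $\|N\|_1\le\rho T(M)+1$ certifies a list $z^h=c+y^h/R$, $h\in[s]$, for arm $0$. For each $l$, select a coordinate arm of type $l$ with the least weight, and call this weight $2w_l$. Then $\sum_lw_l\le\|N\|_1/(2m)$.

Let $x\in\mathbb R_+^n$ satisfy $\sum_lw_lx_l^2<1$. Adding $x_lc$ to each selected arm has cost below $1$, so some $z^h$ still supports arm $0$. The selected arms force $y^h\ge x$, and the boundary arms force $\|y^h\|\le1+\gamma$.

Discard the list elements with $\|y^h\|>1+\gamma$, and put $q^h_l=n(y^h_l)^2/(1+\gamma)^2$. Substituting $p_l=nx_l^2/(1+\gamma)^2$ shows that these vectors have the covering property of Lemma 4 for the weights $(1+\gamma)^2w$. For any $\rho'\in(\rho,n]$, these weights sum to at most $\rho'n$ once $\gamma$ is small and $m$ is large. Apply Lemma 4 with $\rho'$ and let $\rho'\downarrow\rho$. ∎

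### B.3 Corollary 1

For the lower bound, we may assume $L\ge4$ and $\varrho_s\le L/2$. Put $\rho=\max\{2,\varrho_s\}\le2\varrho_s$ and $n=L-1$. Theorem 3 gives $s\ge(\rho/2n)^2e^{n/\rho}/300$. Hence $n/\rho=O(\log(2s))$.

For the upper bound, let $s\ge L^2$ and put $\rho=\max\{2,CL/\log s\}$, where $C$ is a large absolute constant. If $\rho>L/2$, Theorem 1 gives $\varrho_s\le L<2\rho$. Otherwise $\log s\ge2C$, and Theorem 3 gives
$$s^\star(\rho)\le ALe^{8L/\rho}\le As^{1/2+8/C}\le s.\qquad∎$$

## C Sample Complexity

### C.1 Proposition 1

We follow Degenne and Koolen (2019), with a compactness step for the continuum of answers. Fix $0<T'<T''$ below the characteristic time, and fix an answer $a$.

For every $\omega\in\Delta_K$, some instance in $\Lambda(a)$ has $\sum_k\omega_kd(\mu_k,\lambda_k)<1/T''$. By compactness of $\Delta_K$, finitely many instances $M^h=(\lambda^h_k)_k$ suffice for all $\omega$. The minimax theorem gives probability weights $q_h$ with
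$$\sum_hq_h\,d(\mu_k,\lambda_k^h)<1/T''\qquad\text{for every }k.$$
All answers in some neighbourhood $U$ of $a$ are also wrong at every $M^h$.

Let $\ell_h(t)$ be the log-likelihood ratio of $M$ against $M^h$ after $t$ pulls, and put $x=\log(1/\delta)$. The process $\sum_hq_h\ell_h(t)$ is a sum of $K$ random walks, each with drift below $1/T''$ and evaluated at the pull count of its arm. Fix $0<\gamma<1-T'/T''$. By the strong law of large numbers, with probability tending to one this process stays below $(1-\gamma)x$ for all $t\le T'x$, whatever the sampling rule.

On that event, $\tau_\delta\le T'x$ implies $\ell_h(\tau_\delta)\le(1-\gamma)x$ for some $h$. If $\hat a$ denotes the returned answer, a change of measure gives
$$\mathbb P_M\big(\tau_\delta\le T'x,\ \hat a\in U,\ \ell_h(\tau_\delta)\le(1-\gamma)x\big)\le e^{(1-\gamma)x}\delta=\delta^\gamma.$$
Finitely many neighbourhoods $U$ cover the compact answer space. So $\mathbb P_M(\tau_\delta\le T'x)\to0$, which proves the claim. ∎

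### C.2 Proposition 2

**Correctness.** Condition on the past and on the pilot of round $r$. If the planned answer is wrong, the true instance lies in its Alt-set. By Chernoff's bound, all fresh means fall in their balls with probability at most $e^{-x_r}$. These bounds sum to less than $\delta$.

**Stability of certificates.** Let $\theta_\mu$ be the natural parameter of $\mu$. We use the identity
$$d(x,\lambda)=d(x,\mu)+d(\mu,\lambda)+(\theta_\mu-\theta_\lambda)^\top(x-\mu).$$
Fix $\gamma\in(0,1)$. For $x$ close enough to $\mu$, the point $x'=\mu+(x-\mu)/\gamma$ lies in $\mathcal M$ and has $d(x',\mu)\le1$. Since $d(x',\lambda)\ge0$, the identity at $x'$ bounds the last term above from below by $-\gamma(1+d(\mu,\lambda))$. Thus
$$d(x,\lambda)\ge(1-\gamma)d(\mu,\lambda)-\gamma\qquad\text{for all }\lambda\in\mathcal M.$$
Let $T^\star<\infty$ be the characteristic time. Rescaling a nearly optimal certificate shows that $V\le T^\star+o(1)$ when the balls shrink to the true means.

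**Expected stopping time.** The rewards have exponential moments. So, for small $\delta$ and some $\kappa>0$ depending on $M$, all pilot and fresh means of round $r$ lie within $\eta_r/4$ of the truth except with probability $\exp(-\kappa x_r^{1/4})$. On this event, the round stops after at most $(T^\star+o(1))x_r$ pulls.

In all cases, round $r$ uses $O(x_r^2)$ pulls. The failure events therefore contribute at most $\sum_rO(x_{r+1}^2)\exp(-\kappa x_r^{1/4})=o(1)$ to the expectation. ∎

## D Auxiliary Results

**Helly's theorem.** If every $L$ or fewer members of a family of compact convex sets in $\mathbb R^{L-1}$ have a common point, then all members do.

**Minimax theorem.** For a bi-affine function on a product of two compact convex subsets of Euclidean spaces, the maximum and minimum can be exchanged.

**Nets and VC dimension** (Haussler and Welzl, 1987; Blumer et al., 1989). Suppose that a finite family of sets has VC dimension at most $v\ge1$, and that a finitely supported distribution gives each member mass at least $p$. Then $O((v/p)\log(2/p))$ points of its support meet every member. Moreover, intersections of $t$ sets, each from a family of VC dimension at most $v$, form a family of VC dimension $O(vt\log(2t))$.

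**Chernoff's bound for convex sets.** If $B\subset\mathcal M$ is compact and convex, the average of $n$ independent samples with mean $\lambda$ lies in $B$ with probability at most $\exp(-n\min_{x\in B}d(x,\lambda))$.
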